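# The Finite Field Multi-Way Relay Channel with Correlated Sources: Two Transmitters at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite field multi-way relay channel (MWRC), $L$ users exchange correlated messages through a full-duplex relay that receives a noisy sum of their signals. We ask how many users must transmit simultaneously, and for how long, when every user decodes every message and the schedule is fixed in advance. For arbitrary sources and noise distributions, we show that two simultaneous transmitters suffice: any schedule that supports reliable exchange still does so after all but at most two suitably chosen users are silenced in each slot. We then find all achievable combinations of rate and individual airtimes, for full-duplex and half-duplex users. For full-duplex users, we also find the least amount of simultaneous transmission needed at each rate. It is a maximum over partitions of the users. It reduces to a single line, truncated at zero, for sources with almost balanced conditional mutual information (ABCMI), and we determine the best possible constants in the ABCMI condition.

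## I. Introduction

This paper studies scheduling on the uplink of the finite field MWRC. Users who transmit together have their signals added by the channel, and this saves channel uses. However, they must be synchronized, each of them spends airtime, and a half-duplex user cannot listen meanwhile. Our aim is to determine how much simultaneous transmission correlated sources require.

For independent messages, Ong, Johnson, and Kellett [1] attained the capacity region with at most two users transmitting at a time. Ong, Timo, and Johnson [2] combined that code with Slepian-Wolf coding and obtained the optimal rate for sources with ABCMI. Ong and Timo [3] extended this to a larger class $\mathcal P^*$, and certain sources with common parts are treated in [4], [5]. None of these works limits the airtime of the users. Work on user pairing [6], [7] takes two transmitters at a time as a design assumption. At the other extreme, if transmissions never overlap, the uplink poses the problem of communication for omniscience [8]–[10].

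To our knowledge, the tradeoffs between these cases have not been determined. For fixed schedules and arbitrary sources, we show the following.

1. Pairwise transmission loses nothing, whatever the slots in which each user is available.
2. The airtime region is given by the cut-set bound, the Slepian-Wolf constraints of [2], and one further family of constraints. That family is needed even for independent messages.
3. For full-duplex users, the tradeoff between rate and overlap is governed by the principal sequence of partitions of the entropy function [11], [12].

We also enlarge the balance conditions of [2], [3] to their sharp form.

The coding step (Lemma 1) combines known ideas: random mappings of correlated sources [13], decoding of sums with linear codes [1], [14], and Tuncel's downlink decoder [15]. Our contribution is to solve the resulting scheduling problem, which has exponentially many variables and constraints. We use uncrossing and the greedy procedure for Dilworth truncation [16]; the latter was applied to omniscience in [10]. Theorem 1 is a relative of Lovász's theorem on shrinking hyperedges to edges [17], and Theorem 2 resembles results on graph augmentation [18]. Submodularity and minimax were used in [19] to bound the number of states in a half-duplex schedule, whereas we bound the number of transmitters in a state.

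## II. Main Results

### A. The Network Model

*1) Sources:* Let $V=\{1,\dots,L\}$ with $L\ge2$. User $i$ holds the $i$-th component $\boldsymbol W_i$ of $\boldsymbol W$, which consists of $m$ i.i.d. copies of a finite-valued tuple $(W_1,\dots,W_L)$. Define
$$D(B)\triangleq H(W_V|W_B),\qquad d_i\triangleq D(\{i\}).$$
For a vector $r$, we write $r(S)=\sum_{i\in S}r_i$.

*2) Channel:* Over a finite field $\mathcal F$, with the relay as node $0$,
$$Y_0=X_1\oplus\dots\oplus X_L\oplus N_0,\qquad Y_i=X_0\oplus N_i\quad(i\in V).$$
The noises are i.i.d. over time, and independent of each other and of the sources. We assume that $C_\ell\triangleq\log_2|\mathcal F|-H(N_\ell)>0$ for $\ell=0,\dots,L$.

*3) Block Codes:* A code uses $n$ slots and has a *schedule* $E[1],\dots,E[n]\subseteq V$, fixed in advance. We call $E[t]$ the *state* of slot $t$. Users outside $E[t]$ are silent, i.e., they send $0$. The relay is full-duplex. Each user is either full-duplex or *half-duplex*; a half-duplex user $i$ receives nothing when $i\in E[t]$.

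Subject to this, each input may depend on the node's message and on everything it has received. Let $P_{\rm e}$ be the probability that some user fails to decode $\boldsymbol W$.

*4) Achievable Profiles:* The *profile* of a code is $x=(x_E)_{E\subseteq V}$, where $mx_E$ is the number of slots in state $E$. A non-negative vector $x$ is *achievable* if it is the limit of the profiles of codes with $m\to\infty$ and $P_{\rm e}\to0$. For a profile $x$:

- the *rate* is $\kappa=\sum_Ex_E$;
- the *airtime* of user $i$ is $\sum_{E\ni i}x_E$;
- the *overlap* is $\sum_{|E|\ge2}x_E$.

A profile is *pairwise* if $x_E=0$ whenever $|E|\ge3$. A *thinning* of $x$ is a profile obtained by distributing each mass $x_E$ among the subsets of $E$. Thinning preserves the rate and only silences users.

### B. Statement of Main Results

**Theorem 1.** *For any sources, and any mix of full-duplex and half-duplex users, every achievable profile has an achievable pairwise thinning.*

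The thinned profile uses a new code. Next, denote the cut-set bound of [2] by
$$\kappa^*\triangleq\max_{i\in V}\frac{d_i}{\min\{C_0,C_i\}}.$$

**Theorem 2.** *Fix a rate $\kappa$ and budgets $T_1,\dots,T_L\ge0$. Let*
$$r_i\triangleq\begin{cases}C_0T_i,&\text{if user } i\text{ is full-duplex},\\ C_0\min\{T_i,\ \kappa-d_i/C_i\},&\text{if user } i\text{ is half-duplex}.\end{cases}$$
*There is an achievable profile of rate $\kappa$ in which each user $i$ has airtime at most $T_i$ if and only if the following hold:*

- [A1] $\kappa\ge\kappa^*$.
- [A2] $r(S)\ge H(W_S|W_{V\setminus S})$ *for all strict subsets $S\subset V$.*
- [A3] *For all $p\ge3$ and all pairwise disjoint non-empty sets $B_1,\dots,B_p\subseteq V$, with $R=V\setminus\bigcup_jB_j$,*
$$\sum_{j=1}^pD(B_j)\le(p-2)\kappa C_0+r(V)+r(R).$$

*Remark 1:* For full-duplex users without budgets ($T_i=\kappa$), [A1] implies the other conditions, so the optimal rate is $\kappa^*$ for all sources. This special case needs only Lemma 1 below, with all users always active.

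For a partition $\Pi$ of $V$, define
$$\Delta(\Pi)\triangleq\frac1{C_0}\sum_{B\in\Pi}D(B)-(|\Pi|-1)\kappa .$$
Note that $\Delta(\{V\})=0$. We say that $\Pi$ *splits* a set if no block contains that set.

**Theorem 3.** *Suppose that all users are full-duplex, there are no airtime budgets, and $\kappa\ge\kappa^*$.*

*(a) The least overlap of an achievable profile of rate $\kappa$ is*
$$\Omega(\kappa)=\max_\Pi\Delta(\Pi).$$
*For any prescribed spanning tree on $V$, it is attained by a pairwise profile in which only neighbors in the tree transmit together.*

*(b) Fix $y_e\ge0$ for each pair $e$ of users. There is an achievable pairwise profile of rate $\kappa$ with $x_e\le y_e$ for all $e$ if and only if $\sum_{e\text{ split by }\Pi}y_e\ge\Delta(\Pi)$ for all $\Pi$.*

*Remark 2:* With $\theta=H(W_V)-\kappa C_0$, part (a) reads
$$C_0\,\Omega(\kappa)=H(W_V)-\theta-\min_\Pi\sum_{B\in\Pi}\big[H(W_B)-\theta\big].$$
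The minimum is the Dilworth truncation. Its minimizers, as $\theta$ varies, give the principal sequence of partitions [11], [12]. Hence $\Omega$ is convex and piecewise linear, with integer slopes. The condition $\Omega=0$ gives the partition formula for the omniscience rate [9].

*Example 1:* Let all $C_\ell=1$. Four users each hold a private bit, users 1 and 2 share a further bit, and so do users 3 and 4. The six bits are independent and uniform. Then $\kappa^*=4$ and $\Omega(\kappa)=\max\{16-3\kappa,\ 6-\kappa,\ 0\}$. At $\kappa=5$ the least overlap is $1$, while time sharing between $\kappa=4$ and $\kappa=6$ needs $2$.

The last theorem concerns balanced sources. The class $\mathcal P^*$ of [3] consists of the sources for which
$$r_i^*\triangleq\frac{d_1+\dots+d_L}{L-1}-d_i$$
satisfies [A2]. Equivalently, these are the sources that satisfy the conclusion of [2, Thm. 2]. For them, source-channel separation attains $\kappa^*$ on every full-duplex finite field MWRC without budgets. Let $\overline\mu_K$ and $\underline\mu_K$ be the largest and smallest *I*-measures of an atom of weight $K$ (see Section III-A).

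**Theorem 4.** *(a) If*
$$\overline\mu_K\le\frac K{K-1}\,\underline\mu_K\quad\text{for all }K\in\{2,\dots,L-1\},\tag{1}$$
*then the sources belong to $\mathcal P^*$. This becomes false if any one of the constants $K/(K-1)$ is increased.*

*(b) For sources in $\mathcal P^*$, under the assumptions of Theorem 3,*
$$\Omega(\kappa)=\max\Big\{0,\ \frac{d_1+\dots+d_L}{C_0}-(L-1)\kappa\Big\}.$$

*Remark 3:* The constant in (1) is strictly larger than those of [2], [3] for every $K\le L-2$, and equals them for $K=L-1$. For instance, [3] requires the ratio $1+\frac{L-1}{K(2L-K-3)}$. For $K=2$ this tends to $5/4$ as $L$ grows, while (1) allows $2$.

**Corollary 1.** *Let $L\ge3$, and let the sources belong to $\mathcal P^*$ with $d_i=d$ for all $i$. If all users are half-duplex, $C_1=\dots=C_L=C$, and there are no airtime budgets, then the least achievable rate is*
$$d\cdot\max\left\{\frac1{C_0},\ \ \frac1{(L-1)C_0}+\frac1C,\ \ \frac L{2(L-1)}\Big(\frac1{C_0}+\frac1C\Big)\right\}.$$

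*Example 2:* Take three independent uniform bits, $C_0=1$, and $C=2$. Conditions [A1] and [A2] allow $\kappa=2$, but [A3] makes the optimal rate $9/4$.

*Remark 4:* Under airtime budgets, the separate scheme of [2] can be suboptimal even for perfectly balanced sources. Let each pair of three full-duplex users share an independent uniform bit, and let all $C_\ell=1$. With budgets $(0,1,1)$, Theorem 2 shows that $\kappa=1$ is achievable. In the separate scheme, users 2 and 3 must each send an index of rate at least $1$. User 1 must decode both as independent messages, so $\kappa\ge2$.

## III. Definitions and Two Lemmas

### A. The *I*-Measure

For non-empty $\mathcal K\subseteq V$, let $\mu(\mathcal K)$ be the *I*-measure [20, Ch. 3] of the atom indexed by $\mathcal K$. The *weight* of this atom is $|\mathcal K|$. These numbers may be negative, and they are uniquely determined by
$$D(B)=\sum_{\varnothing\ne\mathcal K\subseteq V\setminus B}\mu(\mathcal K)\quad\text{for all }B\subseteq V.\tag{2}$$

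### B. Cut Conditions

The *listening time* $l_i$ of user $i$ is $\kappa$ if the user is full-duplex, and $\sum_{E\not\ni i}x_E$ otherwise. The next lemma is proved in Section VIII.

**Lemma 1.** *A profile $x$ is achievable if and only if*
$$C_0\sum_{E\not\subseteq B}x_E\ge D(B)\quad\text{for all non-empty }B\subseteq V,\tag{3}$$
$$C_i\,l_i\ge d_i\quad\text{for all }i\in V.\tag{4}$$

### C. Uncrossing

A set function $F$ is *submodular* if $F(B)+F(B')\ge F(B\cup B')+F(B\cap B')$ for all $B,B'$. The function $-D(B)=H(W_B)-H(W_V)$ is submodular. So is $B\mapsto\mathbf 1[E\not\subseteq B]$, for each $E$. A family of sets is *laminar* if any two members are disjoint or nested. The following lemma is standard.

**Lemma 2.** *Let $w$ be non-negative weights on the non-empty subsets of $V$. There are such weights $w'$, with the same total and with laminar support, for which $\sum_Bw'_BF(B)\le\sum_Bw_BF(B)$ for every submodular $F$.*

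*Proof:* The weights $w'$ that have the same total as $w$ and satisfy all these inequalities form a non-empty compact set. Choose one that maximizes $\sum_Bw'_B|B|^2$. Suppose that its support contains intersecting sets $B,B'$ that are not nested. Move a small weight $\epsilon$ from $B$ to $B\cap B'$, and from $B'$ to $B\cup B'$. This preserves the inequalities and raises the objective by $2\epsilon|B\setminus B'||B'\setminus B|>0$, a contradiction. ∎

## IV. Proof of Theorem 1

Let $x$ be achievable, and let $\mathcal X$ be the compact convex set of its pairwise thinnings. Thinning does not reduce listening times, so every $x'\in\mathcal X$ satisfies (4). Define
$$\sigma_x(B)\triangleq C_0\sum_{E\not\subseteq B}x_E-D(B).$$
This is submodular in $B$ and affine in $x$. By the minimax theorem,
$$\max_{x'\in\mathcal X}\min_{B\ne\varnothing}\sigma_{x'}(B)=\min_w\max_{x'\in\mathcal X}\sum_Bw_B\,\sigma_{x'}(B),\tag{5}$$
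where $w$ ranges over probability distributions on the non-empty subsets of $V$.

Fix $w$, and take $w'$ from Lemma 2. Since the support of $w'$ is laminar, we can order the users so that each set in it is an interval: list the maximal sets one after another, and recurse inside each.

Form $x'$ by replacing each non-empty state $E$ with the set consisting of its first and last users. An interval contains $E$ exactly when it contains these users. Hence $\sigma_{x'}=\sigma_x$ on the support of $w'$, and
$$\sum_Bw_B\,\sigma_{x'}(B)\ge\sum_Bw'_B\,\sigma_{x'}(B)=\sum_Bw'_B\,\sigma_x(B)\ge0.$$
So the value of (5) is non-negative, and some $x'\in\mathcal X$ satisfies (3). It is achievable by Lemma 1. ∎

## V. Proof of Theorem 2

Write $\tau=\kappa C_0$ and $u_E=C_0x_E$.

### A. Necessary Conditions

Inequality (3) with $B=\{i\}$, together with (4), gives [A1]. The budgets and (4) give $\sum_{E\ni i}u_E\le r_i$. So, with $E$ and $B$ ranging over non-empty sets, $u\ge0$ satisfies
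$$\sum_Eu_E\le\tau,\qquad\sum_{E\ni i}u_E\le r_i\ \ \forall i,\qquad\sum_{E\not\subseteq B}u_E\ge D(B)\ \ \forall B.\tag{6}$$
Taking $B=V\setminus S$ and using $\mathbf 1[E\not\subseteq B]\le|E\cap S|$ gives [A2].

For [A3], observe that every non-empty $E$ satisfies
$$|\{j:E\not\subseteq B_j\}|\le(p-2)+|E|+|E\cap R|.$$
This is clear if $|E|\ge2$. If $E=\{i\}$, both sides equal $p$ when $i\in R$, and $p-1$ otherwise. Multiplying by $u_E$, summing over $E$, and using (6) gives [A3].

### B. Sufficient Conditions

Assume [A1]–[A3], so that in particular $r_i\ge0$. It suffices to find a non-negative solution of (6). Indeed, set $x_E=u_E/C_0$ and assign the remaining time to the state $\varnothing$. Then (3) and the budgets hold, and (4) follows from [A1] and the definition of $r_i$.

If $r(V)\le\tau$, take $u_{\{i\}}=r_i$ and all other $u_E=0$. This solves (6) by [A2]. From now on, let $r(V)>\tau$.

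*1) Restating the conditions:* For non-empty $B$, put $f(B)\triangleq\tau-D(B)$. By [A1], $f(B)\ge0$. By [A2],
$$f(B)+r(V\setminus B)\ge\tau.\tag{7}$$
Moreover, every family $\Gamma$ of pairwise disjoint non-empty sets satisfies
$$\sum_{B\in\Gamma}f(B)+r(V)+r\Big(V\setminus\bigcup_{B\in\Gamma}B\Big)\ge2\tau.\tag{8}$$
For $|\Gamma|\ge3$ this is [A3]. For $|\Gamma|=2$ it is the sum of two instances of (7). For $|\Gamma|\le1$ it follows from (7) and $r(V)>\tau$.

*2) The dual problem:* By Farkas' lemma, (6) has a non-negative solution provided that
$$\sum_Bw_BD(B)\le\alpha\tau+\sum_ib_ir_i$$
for all $\alpha,b_i,w_B\ge0$ that satisfy $\sum_{B\not\supseteq E}w_B\le\alpha+b(E)$ for every non-empty $E$.

Put $c=\sum_Bw_B-\alpha$ and $\lambda(E)=\sum_{B\supseteq E}w_B$. We must show that the constraints
$$\lambda(E)+b(E)\ge c\quad\text{for all non-empty }E\tag{9}$$
imply
$$\sum_Bw_Bf(B)+\sum_ib_ir_i\ge c\tau.\tag{10}$$
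This is trivial if $c\le0$, so let $c>0$. Applying Lemma 2 to $w$ does not decrease any $\lambda(E)$ and does not increase the left side of (10). We may therefore assume that $w$ has laminar support.

Relabel the users so that $b_1=\min_ib_i$, and set
$$\beta=\min\{b_1,c/2\},\qquad\gamma=c-2\beta\ge0.$$
We will obtain (10) by adding instances of (7) of total weight $\gamma$ and instances of (8) of total weight $\beta$.

*3) Extracting a chain:* The sets in the support of $w$ that contain user 1 form a chain. If $\gamma>0$, then $\beta=b_1$, and (9) shows that this chain has weight $\lambda(\{1\})\ge c-\beta\ge\gamma$. Let $v\le w$ be obtained by taking total weight $\gamma$ from the chain, largest sets first. If $\gamma=0$, let $v=0$.

Put $\nu_i=\sum_{B\ni i}v_B$. The members of the chain that contain $i$ are its largest members, so $\nu_i=\min\{\gamma,\lambda(\{1,i\})\}$. We claim that
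$$\gamma-\nu_i+\beta\le b_i.\tag{11}$$
If $\nu_i=\gamma$, this says that $\beta\le b_i$, which is true. Otherwise $\gamma>0$ and $i\ne1$. Then (9) gives $\nu_i=\lambda(\{1,i\})\ge c-\beta-b_i$, which is (11).

Summing (7) with the weights $v$ yields
$$\sum_Bv_Bf(B)+\sum_i(\gamma-\nu_i)r_i\ge\gamma\tau.\tag{12}$$

*4) Slicing the remainder:* Let $z=w-v$. Give each $B$ in the support of $z$ the interval
$$I_B=[s_B,\ s_B+z_B),\qquad s_B=\sum_{B'\supsetneq B}z_{B'}.$$
Distinct nested sets receive disjoint intervals. Since the support is laminar, each family $\Gamma_s=\{B:s\in I_B\}$ consists of pairwise disjoint sets.

The intervals of the sets containing $i$ tile $[0,\lambda(\{i\})-\nu_i)$. So the set of $s\in[0,\beta)$ for which $\Gamma_s$ does not cover $i$ has length
$$\eta_i=\max\{0,\ \beta-\lambda(\{i\})+\nu_i\}.$$
Integrating (8) for $\Gamma_s$ over $s\in[0,\beta)$, and using $f\ge0$, yields
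$$\sum_Bz_Bf(B)+\sum_i(\beta+\eta_i)r_i\ge2\beta\tau.\tag{13}$$

*5) Combining the two parts:* Add (12) and (13). The right side is $c\tau$, and the coefficient of $f(B)$ is $w_B$. The coefficient of $r_i$ is
$$\gamma-\nu_i+\beta+\eta_i=\max\{\gamma-\nu_i+\beta,\ \ c-\lambda(\{i\})\}.$$
This is at most $b_i$, by (11) and (9). Since $r_i\ge0$, (10) follows. ∎

## VI. Proof of Theorem 3

### A. Necessary Conditions

Sum (3) over the blocks of a partition $\Pi$. A state is counted $|\Pi|$ times if $\Pi$ splits it, and at most $|\Pi|-1$ times otherwise. Hence
$$\sum_{E\text{ split by }\Pi}x_E\ge\Delta(\Pi).$$
A split state has at least two users. This gives the lower bound in (a) and the necessity in (b).

### B. Sufficient Conditions

Keep $\tau$ and $f$ from Section V. For non-negative weights $u$ on the non-empty states, let $u[B]=\sum_{\varnothing\ne E\subseteq B}u_E$. Call $u$ a *packing* if $u[B]\le f(B)$ for all non-empty $B$, and call $B$ *tight* if equality holds.

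Since $\kappa\ge\kappa^*$, the zero vector is a packing and (4) holds. If $V$ is tight in a packing, then $u[V]=\tau$ and
$$\sum_{E\not\subseteq B}u_E=\tau-u[B]\ge D(B).$$
In that case, $u/C_0$ is an achievable profile of rate $\kappa$.

The function $f(B)-u[B]$ is submodular, and it is non-negative on non-empty sets. So the union of two intersecting tight sets is tight. Also, tight sets remain tight when a packing is increased to another packing.

*1) Single transmitters:* Starting from zero, raise $u_{\{1\}},\dots,u_{\{L\}}$ in turn, each as far as the packing constraints allow. Every user now lies in a tight set, so the maximal tight sets form a partition $\Pi_0$. The weight placed so far is
$$\sum_{B\in\Pi_0}f(B)=\tau-C_0\Delta(\Pi_0).$$

*2) Pairs, for part (a):* Raise $u_e$ as far as possible for each edge $e$ of the tree in turn. Every edge then lies in a tight set. Since the tree is connected and spans $V$, the set $V$ is tight. The weight added in this step is therefore $C_0\Delta(\Pi_0)$. So the overlap is $\Delta(\Pi_0)\le\max_\Pi\Delta(\Pi)$, as required.

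*3) Pairs, for part (b):* In place of step 2, raise each $u_e$ in turn until it reaches $C_0y_e$ or $e$ lies in a tight set. Let $\Pi_1$ be the final partition into maximal tight sets. Every pair split by $\Pi_1$ has reached its budget, so
$$u[V]=\tau-C_0\Delta(\Pi_1)+C_0\sum_{e\text{ split by }\Pi_1}y_e\ \ge\ \tau.$$
Thus $V$ is tight. ∎

## VII. Proofs of Theorem 4 and Corollary 1

### A. Condition (1) Is Sufficient

By (2), the tuple $r^*$ has the expansion used in [2]:
$$r_i^*=\sum_{\mathcal K}\Big(\mathbf 1[i\in\mathcal K]-\frac{|\mathcal K|-1}{L-1}\Big)\mu(\mathcal K).\tag{14}$$
Fix $B$ with $b=|B|\in\{1,\dots,L-1\}$. We must show that $r^*(V\setminus B)-D(B)\ge0$. By (2) and (14), an atom of weight $K$ with $j=|\mathcal K\cap B|$ enters this difference with the coefficient
$$g(j)=\xi-\max\{j-1,0\},\qquad\xi\triangleq\frac{(K-1)(b-1)}{L-1}.$$
The coefficient is zero if $K=1$ or $K=L$.

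Now fix $2\le K\le L-1$, and let all sums run over the atoms of weight $K$. Counting gives
$$\sum j=b\binom{L-1}{K-1},\qquad\sum j(j-1)=b(b-1)\binom{L-2}{K-2}=\xi\sum j.$$
Hence $\sum j\,g(j)=0$.

Let $J=\lfloor\xi\rfloor+1$. Then $g(j)\ge0$ exactly when $j\le J$. Also $J\le K-1$, because $\xi<K-1$. Let $G^+$ be the sum of the non-negative coefficients, and $-G^-$ the sum of the negative ones. We have
$$(J+1)G^-\le\sum_{\mathcal K:\,j>J}j\,|g(j)|=\sum_{\mathcal K:\,j\le J}j\,g(j)\le JG^+,$$
and so $G^-\le\frac{K-1}KG^+$.

Since $\underline\mu_K\le\overline\mu_K$, condition (1) forces $\underline\mu_K\ge0$. The atoms of weight $K$ therefore contribute at least $\underline\mu_KG^+-\overline\mu_KG^-\ge0$. Summing over $K$ proves that $r^*$ satisfies [A2].

### B. The Constants Are Sharp

Fix $K$ and $\zeta>K/(K-1)$. Take independent variables $Z_{\mathcal K}$ indexed by the $K$-subsets of $V$, with entropy $1$ if $1\in\mathcal K$ and entropy $\zeta$ otherwise. Let $W_i=(Z_{\mathcal K}:\mathcal K\ni i)$. Then $\overline\mu_K=\zeta\underline\mu_K$, and all atoms of other weights have measure zero. By (14),
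$$r_1^*=\frac1{L-1}\binom{L-1}K\big[K-(K-1)\zeta\big]<0,$$
so the sources are not in $\mathcal P^*$.

### C. Overlap for Sources in $\mathcal P^*$

For every partition $\Pi$,
$$\sum_{B\in\Pi}D(B)\le\sum_{B\in\Pi}r^*(V\setminus B)=(|\Pi|-1)\frac{d_1+\dots+d_L}{L-1}.$$
Equality holds for $|\Pi|=1$ and for $|\Pi|=L$ (compare the singleton-partition criterion of [21]). The resulting bound on $\Delta(\Pi)$ is affine in $|\Pi|$. So one of these two partitions maximizes $\Delta$, and part (b) follows from Theorem 3. ∎

### D. Proof of Corollary 1

Here every $r_i$ equals $r=C_0(\kappa-d/C)$. With $\rho=d/(L-1)$, we have $D(B)\le(L-|B|)\rho$ for non-empty $B$, with equality for singletons. Hence [A2] is equivalent to $r\ge\rho$, which gives the second term. Given this, [A1] reduces to the first term.

The instance of [A3] with $L$ singletons is $Ld\le(L-2)\tau+Lr$, which gives the third term. Since $r\ge\rho$, every instance of [A3] follows from
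$$(p-1)L\rho\le(p-2)\tau+Lr.$$
This inequality is affine in $p$. It holds at $p=2$ because $r\ge\rho$, and at $p=L$ by the singleton instance. ∎

## VIII. Proof of Lemma 1

### A. Necessary Conditions

Fix a non-empty set $B$, and let
$$Q[t]=N_0[t]\oplus\bigoplus_{j\in E[t]\setminus B}X_j[t].$$
Suppose that we know $\boldsymbol W_B$, the downlink noises $\boldsymbol N_B$, and $\boldsymbol Q$. We can then compute, slot by slot, everything sent and received by the relay and by the users in $B$. These users decode $\boldsymbol W$, so Fano's inequality gives
$$mD(B)-o(m)\le I(\boldsymbol W;\boldsymbol Q|\boldsymbol W_B,\boldsymbol N_B)\le\sum_t\big[H(Q[t])-H(N_0)\big].\tag{15}$$
The second step holds because $N_0[t]$ is independent of the tuple formed by $\boldsymbol W$, $\boldsymbol N_B$, the past of $\boldsymbol Q$, and the inputs in slot $t$. Each summand is $0$ if $E[t]\subseteq B$, and at most $C_0$ otherwise. This proves (3).

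Similarly,
$$md_i-o(m)\le\sum_tI\big(\boldsymbol W;Y_i[t]\,\big|\,\boldsymbol W_i,Y_i[1],\dots,Y_i[t-1]\big).\tag{16}$$
Each summand is at most $C_i$, and it is $0$ when user $i$ is not listening. This proves (4).

### B. Sufficient Conditions

We use the fact that linear codes over $\mathcal F$ achieve every rate below $C_0$ on the channel $Y=X\oplus N_0$ [1, Thm. 3]. Under syndrome decoding, the error probability does not depend on the codeword.

Fix $\delta>0$. A *frame* has $n_E=\lceil(1+3\delta)mx_E\rceil$ slots in each state $E$.

*1) Typical sources:* Let $\mathcal T$ be the set of $\boldsymbol w$ of positive probability such that $p(\boldsymbol w|\boldsymbol w_B)\ge2^{-(1+\delta)mD(B)}$ for all non-empty $B$. Then $\Pr\{\boldsymbol W\in\mathcal T\}\to1$. At most $2^{(1+\delta)mD(B)}$ members of $\mathcal T$ share a given $\boldsymbol w_B$.

*2) Uplink:* For each non-empty $E$ with $x_E>0$, choose a linear code with vanishing error probability, of length $n_E$ and dimension
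$$k_E=\big\lceil(1+2\delta)mx_EC_0/\log_2|\mathcal F|\big\rceil.$$
For each $j\in E$, independently draw a uniformly random map $\phi_{E,j}$ from the messages of user $j$ to $\mathcal F^{k_E}$. In the slots of state $E$, user $j$ sends the codeword of $\phi_{E,j}(\boldsymbol W_j)$. By linearity, the relay reliably decodes $U(\boldsymbol W)$, where
$$U(\boldsymbol w)\triangleq\Big(\bigoplus_{j\in E}\phi_{E,j}(\boldsymbol w_j)\Big)_E.$$
Suppose that $\boldsymbol w$ and $\boldsymbol w'$ agree exactly at the users in a non-empty set $B$. By (3),
$$\Pr\{U(\boldsymbol w)=U(\boldsymbol w')\}=\prod_{E\not\subseteq B,\ x_E>0}|\mathcal F|^{-k_E}\le2^{-(1+2\delta)mD(B)}.\tag{17}$$

*3) Downlink:* In the next frame, the relay sends $\psi(U(\boldsymbol W))$, where $\psi$ is an independent uniformly random codebook.

A user with $d_i=0$ already knows $\boldsymbol W$. Any other user $i$ listens in $n_i\ge(1+3\delta)ml_i$ slots of the frame. Fix a set of $2^{n_iH(N_i)+o(m)}$ noise sequences that has probability $1-o(1)$. The user looks for a unique $\boldsymbol w\in\mathcal T$ with $\boldsymbol w_i=\boldsymbol W_i$ such that, on its listening slots, the received sequence minus $\psi(U(\boldsymbol w))$ lies in this set.

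*4) Error analysis:* Relay errors have vanishing probability, so we analyze the scheme with the true $U(\boldsymbol W)$ at the relay. The true tuple passes the test with probability $1-o(1)$. Given $\boldsymbol W\in\mathcal T$, there are two kinds of wrong candidates.

- Suppose that $U(\boldsymbol w)=U(\boldsymbol W)$. Group the candidates by the set $B\ni i$ on which they agree with $\boldsymbol W$. There are none if $D(B)=0$. Otherwise, by (17), one exists with probability at most $2^{-\delta mD(B)}$.
- Suppose that $U(\boldsymbol w)\ne U(\boldsymbol W)$. The candidate's codeword is independent of the received sequence, so it passes with probability $2^{-n_iC_i+o(m)}$. There are at most $2^{(1+\delta)md_i}$ candidates. By (4), the total probability is at most $2^{-2\delta md_i+o(m)}$.

The average error probability vanishes, so good deterministic maps exist.

Finally, send $M$ source blocks in $M+1$ frames, with the downlink of each block running alongside the uplink of the next. As $m\to\infty$, the profile tends to $(1+3\delta)(1+1/M)x$. Letting $M\to\infty$ and $\delta\to0$ completes the proof. ∎

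## IX. The Role of the Assumptions

### A. Fixed Schedules

A schedule that depends on the data can itself carry information [22]. We do not determine the exact region in that case, but the gain is small when $C_0$ is large.

**Proposition 1.** *Let each user decide when to be active from its message and past received symbols, and let $mx_E$ be the expected number of slots in state $E$. Suppose that a profile $x$ of rate $\kappa$ is achievable in this sense. Then adding $\kappa/C_0$ to $x_V$ gives a profile that is achievable with a fixed schedule.*

*Proof:* Inequalities (15) and (16) still hold. Whether user $i$ listens is determined by the conditioning in (16), so (4) follows as before.

The event $\{E[t]\not\subseteq B\}$ is independent of $N_0[t]$, and its indicator has entropy at most one bit. Hence
$$H(Q[t])-H(N_0)\le1+C_0\Pr\{E[t]\not\subseteq B\}.$$
So (3) fails by at most $\kappa$. The added slots make up this amount for every $B\ne V$, and $D(V)=0$. Now apply Lemma 1. ∎

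### B. A Scalar Uplink

**Proposition 2.** *Replace the uplink by the noiseless channel $Y_0=\bigoplus_iG_iX_i\in\mathcal F^k$, where the $G_i$ are fixed matrices over $\mathcal F$. Then every achievable profile has an achievable thinning with at most $2k$ users in each state. For every $k$, there are sources and matrices for which $2k$ cannot be reduced.*

*Proof:* Lemma 1 holds with $C_0\mathbf 1[E\not\subseteq B]$ replaced by
$$g_E(B)=\operatorname{rank}[G_j:j\in E\setminus B]\cdot\log_2|\mathcal F|.$$
For necessity, $Q[t]=\bigoplus_{j\in E[t]\setminus B}G_jX_j[t]$ has entropy at most $g_{E[t]}(B)$. For sufficiency, each user maps its message to uniformly random inputs, and $U$ is the sequence received by the relay. The probability in (17) becomes $2^{-\sum_En_Eg_E(B)}$, and the rest is unchanged.

Each $g_E$ is submodular, so the argument of Section IV applies with one change. Scan $E$ from the left, and keep each user whose matrix enlarges the span of the columns seen so far. Do the same from the right. At most $2k$ users are kept, and the span of every prefix and every suffix of $E$ is preserved. For an interval $B$, the set $E\setminus B$ is the union of a prefix and a suffix. Hence $g_E(B)$ is preserved, as that argument requires.

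For sharpness, let users $1,\dots,k$ observe $Z$ and users $k+1,\dots,2k$ observe $Z'$, where $Z$ and $Z'$ are independent and uniform on $\mathcal F^k$. Let $G_i=G_{k+i}$ be the $i$-th unit vector. The profile with $x_V=1$, enough idle time for the downlink, and no other states is achievable. In any achievable thinning, the cut at each group forces the whole of the other group to be active for time $1$. So the thinning still has $x_V=1$. ∎

### C. Full Data Exchange

*Remark 5:* If some users need not decode, no bound independent of $L$ can replace the number two in Theorem 1. Take a noiseless channel and $h$ helpers that hold independent uniform symbols $Z_1,\dots,Z_h\in\mathcal F$. Add $h$ decoding users, of which the $j$-th knows every symbol except $Z_j$. It suffices for all helpers to transmit together in one slot per source tuple, and for the relay to forward the sum.

The proof of (3) remains valid for every $B$ that contains a decoding user. Let $B$ consist of decoder $j$ and all helpers other than helper $j$. This cut shows that helper $j$ keeps its full airtime in every achievable thinning. So all $h$ helpers must still transmit together.
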